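# Approximating one or several rational objectives under increasing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In 2010, Correa, Fernandes and Wakabayashi showed that, when feasible sets are closed under taking supersets, an $\alpha$-approximation for minimizing nonnegative linear functions yields an $\alpha$-approximation for minimizing a ratio with nonnegative coefficients. The number of calls they make to the linear algorithm grows with the input, and they left sums of ratios open. We obtain the same factor, for every $\alpha>1$, with a number of calls that depends only on $\alpha$. Two calls suffice if $\alpha\ge(1+\sqrt5)/2$, whereas no deterministic polynomial-time black-box method achieves the factor with one. For a sum of a fixed number $k$ of such ratios and any fixed $\varepsilon>0$, we obtain the factor $\alpha+1-1/k+\varepsilon$ for minimization and its reciprocal for maximization. The minimization factor is nearly best possible: for $k\ge2$, no general transfer theorem has a factor below $\alpha+(1-1/k)^2$, unless P = NP.

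**Keywords** Approximation algorithms · Rational objective · Sum of ratios · Covering

**Mathematics Subject Classification** 68W25 · 90C27 · 90C32

## 1 Introduction

We study how much harder a covering problem becomes when its linear cost is replaced by a ratio, or by a sum of ratios. One ratio measures cost per unit of benefit. A sum arises when a single network serves several communities, each with its own costs and benefits. Borrero, Gillen and Prokopyev [2] survey the area.

Megiddo [14] reduced the exact optimization of one ratio to exact linear optimization. Radzik [16] proved that Newton's method does this with a strongly polynomial number of calls. The accelerated method of Dadush, Koh, Natura and Végh [6] needs $O(n\log n)$ calls on a ground set of $n$ elements. Hashizume, Fukushima, Katoh and Ibaraki [11] treated approximation algorithms that accept negative weights, which those for covering problems generally do not.

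The closest result to ours is due to Correa, Fernandes and Wakabayashi [5]. For families closed under taking supersets, they turn an $\alpha$-approximation for nonnegative weights into an $\alpha$-approximation for one ratio. They use $O(\log n+\log a_{\max}+\log b_{\max})$ calls, where $a_{\max}$ and $b_{\max}$ are the largest coefficients of the numerator and the denominator. They also give a strongly polynomial version, for linear algorithms that only add and compare weights. We know of no earlier reduction that keeps the factor $\alpha$ with a number of calls independent of the instance.

The final remarks of [5] ask about sums of ratios. Mittal and Schulz [15] later gave an FPTAS for a fixed number of ratios, assuming a pseudopolynomial algorithm for finding a solution of exactly a prescribed weight. Unless P = NP, that assumption fails for APX-hard problems such as vertex cover and Steiner network.

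In this paper we strengthen the theorem of [5] in both respects. We reduce the number of calls to a constant for each $\alpha>1$. We also answer the question about a fixed number $k$ of ratios, determining the best general factor for minimization up to an additive error smaller than $1/k$.

### 1.1 Organization of the paper

Section 2 fixes the notation and describes the results. Section 3 treats one ratio. The algorithm for sums is in Sect. 4, and the hardness result in Sect. 5. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 The setting

Let $U$ be a set of $n$ elements. As in [5], a function $f:2^U\to\{0,1\}$ is *increasing* if $f(U)=1$ and $f(S)\le f(T)$ whenever $S\subseteq T$. Throughout, $f$ is increasing and computable in polynomial time. A set $S$ is *feasible* if $f(S)=1$.

An *affine function* has the form $A(S)=a_0+\sum_{e\in S}a_e$, **with all coefficients nonnegative**. For $z\in[0,1]^U$ we write $A(z)=a_0+\sum_e a_ez_e$. Coefficients are denoted by the corresponding lower-case letter. We consider the following problems.

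> MINLIN: Given nonnegative rational weights $w_e$, find a feasible $S$ minimizing $w(S)=\sum_{e\in S}w_e$.
>
> MINRATIONAL: Given affine $A$ and $B$, find a feasible $S$ minimizing $\operatorname{ratio}(S)=A(S)/B(S)$.
>
> MINSUM$_k$ (MAXSUM$_k$): Given affine $A_1,B_1,\dots,A_k,B_k$, find a feasible $S$ minimizing (maximizing) $\sum_jA_j(S)/B_j(S)$.

Denominators are assumed positive on feasible sets. Input coefficients are rational, so by scaling we may take them to be integers.

We are given an $\alpha$-approximation algorithm MINWEIGHT$(w)$ for MINLIN. The number $\alpha\ge1$ is a known rational of polynomial size. It may depend on $(U,f)$, but not on $w$.

### 2.2 A first approach

The simplest strategy is to ignore the denominator and then enlarge the solution as profitably as possible. For feasible $S$, put
$$r(S)=\min\{\operatorname{ratio}(T):S\subseteq T\subseteq U\}.$$
Let $S^*$ be optimal for MINRATIONAL, and let $c^*=\operatorname{ratio}(S^*)$.

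**Lemma 1** *If $S$ is returned by* MINWEIGHT$(a)$, *then $r(S)\le(\alpha+1)c^*$.*

*Proof* We have $A(S\cup S^*)\le A(S^*)+a(S)\le(\alpha+1)A(S^*)$ and $B(S\cup S^*)\ge B(S^*)$. □

Similar union arguments are used for dense subgraphs; see Chakaravarthy et al. [4]. Our concern is how much of the additive loss of 1 can be recovered, and at what price.

### 2.3 Main results

For one ratio and $\alpha>1$, all of the loss can be recovered with at most
$$q(\alpha)=1+\left\lceil\log_2\left(1+\frac1{\alpha^2-\alpha}\right)\right\rceil$$
calls in total (Theorems 1 and 2). Nothing is assumed about how MINWEIGHT operates. We have $q(\alpha)=2$ for all $\alpha\ge(1+\sqrt5)/2$. In this range the count is optimal for deterministic polynomial-time black-box algorithms, because with one call they cannot improve on Lemma 1 (Theorem 3).

For fixed $k$ and $\varepsilon$, we approximate MINSUM$_k$ within $\alpha+1-1/k+\varepsilon$, and MAXSUM$_k$ within the reciprocal (Theorem 4). By Theorem 5, unless P = NP, the infimum of the factors that can be guaranteed for MINSUM$_k$ in this generality lies between
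$$\alpha+(1-1/k)^2\qquad\text{and}\qquad\alpha+(1-1/k).$$
In particular, a lossless transfer is already impossible for two ratios.

For example, one can take $\alpha=2$ for vertex cover [1], for spanning subgraphs of prescribed edge connectivity [13], and for the generalized Steiner network problem [12]. Two runs of the known algorithm give a 2-approximation for one ratio. For the sum of two ratios we get the factor $2.5+\varepsilon$, and for any fixed number of ratios a factor below 3.

## 3 Approximating one ratio with few calls

For $t\ge0$, let $w^t_e=\max\{0,a_e-tb_e\}$. These truncated weights come from [5], where the search continues until $t$ is extremely close to $c^*$. We show that every $t\in[c^*,\alpha c^*]$ is good enough, provided the answer is enlarged optimally afterwards.

### 3.1 The algorithm

Sort the elements with $b_e>0$ by nondecreasing $a_e/b_e$. The routine COMPLETE$(S)$ returns the best union of $S$ with a prefix of this list, possibly the empty prefix. This is the classical way to optimize an unconstrained ratio; see [10].

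Assume $\alpha>1$, and let $m=\lceil1/(\alpha^2-\alpha)\rceil$.

FEWCALLS

1. $T_0\leftarrow$ COMPLETE(MINWEIGHT$(a)$).
2. $\mathit{left}\leftarrow1$ and $\mathit{right}\leftarrow m$.
3. **While** $\mathit{left}\le\mathit{right}$:
   - $i\leftarrow\lfloor(\mathit{left}+\mathit{right})/2\rfloor$;
   - $c_i\leftarrow\operatorname{ratio}(T_0)/(1+i(\alpha-1))$;
   - $T_i\leftarrow$ COMPLETE(MINWEIGHT$(w^{c_i})$);
   - **if** $\operatorname{ratio}(T_i)\le c_i$ **then** $\mathit{left}\leftarrow i+1$ **else** $\mathit{right}\leftarrow i-1$.
4. **Return** the best of the computed sets $T_i$, including $T_0$.

If $\alpha\ge(1+\sqrt5)/2$, then $m=1$ and the loop runs once, with parameter $\operatorname{ratio}(T_0)/\alpha$.

### 3.2 Analysis of the running time

**Theorem 1** *For $\alpha>1$,* FEWCALLS *makes at most $q(\alpha)$ calls to* MINWEIGHT *and $O(n\log n+nq(\alpha))$ other arithmetic operations, on numbers of polynomial size. If $\alpha$ is bounded away from 1, it is strongly polynomial whenever* MINWEIGHT *is.*

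*Proof* A binary search on $m$ indices takes at most $\lceil\log_2(m+1)\rceil=q(\alpha)-1$ iterations. We sort once, and each completion then takes $O(n)$ operations using running sums. Each $c_i$ is obtained from $\alpha$, $i$ and two sums of input coefficients by a constant number of operations. □

### 3.3 Analysis of the approximation ratio

Define
$$g(t)=\max_{R\subseteq U}\bigl(tB(R)-A(R)\bigr)=tb_0-a_0+\sum_e\max\{0,tb_e-a_e\}.$$
Since $B\ge0$, the function $g$ is nondecreasing. Since $A\ge0$, it satisfies $\alpha g(t)\le g(\alpha t)$.

**Proposition 1** *For feasible $S$ and $t\ge0$, we have $r(S)\le t$ if and only if $w^t(S)\le g(t)$. Moreover,* COMPLETE$(S)$ *has ratio $r(S)$.*

*Proof* Among the supersets $T$ of $S$, the quantity $A(T)-tB(T)$ is minimized by $S\cup\{e:a_e<tb_e\}$. The minimum equals $w^t(S)-g(t)$, which proves the equivalence. For $t=r(S)$, this minimizer has ratio at most $r(S)$, and it is one of the sets that COMPLETE examines. □

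**Lemma 2** *If $c\ge c^*$ and $S$ is returned by* MINWEIGHT$(w^c)$, *then $r(S)\le\max\{c,\alpha c^*\}$.*

*Proof* Let $t=\max\{c,\alpha c^*\}$. The truncated weights are nonincreasing in the parameter, and Proposition 1 gives $w^{c^*}(S^*)\le g(c^*)$. Therefore
$$w^t(S)\le w^c(S)\le\alpha w^c(S^*)\le\alpha w^{c^*}(S^*)\le\alpha g(c^*)\le g(\alpha c^*)\le g(t).$$
Now apply Proposition 1 to $S$. □

**Theorem 2** *For $\alpha>1$,* FEWCALLS *returns a feasible set of ratio at most $\alpha c^*$.*

*Proof* All computed sets are feasible, since $f$ is increasing. Suppose that they all have ratio greater than $\alpha c^*$. Define $c_i$ for every $0\le i\le m$ by the formula in step 3. Then $c_0>\alpha c^*$, while Lemma 1 gives
$$c_m\le\frac{(\alpha+1)c^*}{1+1/\alpha}=\alpha c^*.$$
Let $j\ge1$ be the first index with $c_j\le\alpha c^*$. Then $c_j\ge c_{j-1}/\alpha>c^*$. By Lemma 2, examining $j$ would produce a set of ratio at most $\alpha c^*$. So $j$ is never examined.

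If an index $i<j$ is examined, then $c_i>\alpha c^*$. Lemma 2 gives $\operatorname{ratio}(T_i)\le c_i$, and the search moves right. If an index $i>j$ is examined, then $\operatorname{ratio}(T_i)>\alpha c^*\ge c_i$, and the search moves left. Thus $\mathit{left}\le j\le\mathit{right}$ holds throughout, which contradicts termination. □

To maximize $A/B$ within $1/\alpha$, we minimize $B/A$, reading this quotient as $\infty$ when $A=0$. The proofs are unchanged if $A(U)>0$, and otherwise the problem is trivial.

### 3.4 One call is not enough

We first show that, on a suitable instance, every weight function is misleading.

**Lemma 3** *Fix a rational $\alpha\ge1$ and $0<\nu<\alpha+1$. There are a finite set $V$ and an affine $B$ with $b_0=1$ such that, for $\operatorname{ratio}(T)=|T|/B(T)$, the following holds. For every $w\ge0$ on $V$ there are nonempty $H,D\subseteq V$ with $w(D)\le\alpha w(H)$ and*
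$$\operatorname{ratio}(T)\ge\nu\operatorname{ratio}(H)\qquad\text{whenever }D\subseteq T\subseteq V.$$

*Proof* Choose $\delta\in(0,1)$ with $(1-\delta)(\alpha+1)>\nu$, and then $\ell$ with $(1-\delta)^{\ell-1}\lceil\alpha+1\rceil\le1$. Put $\sigma=1+1/\alpha$. Let $M$ be a large integer; the terms $o(1)$ below refer to $M\to\infty$ and do not depend on $w$.

Let $V$ consist of disjoint blocks $V_1,\dots,V_\ell$ with $|V_i|=M^i$. On $V_i$ set $b_e=\beta_i=\sigma^{i-1}/(\alpha M^i)$. Then $\beta_1>\dots>\beta_\ell$ and $B(V_1\cup\dots\cup V_i)=\sigma^i$. Let $\kappa_i$ be the average of $w$ on $V_i$.

Suppose first that $\kappa_i\ge(1-\delta)\kappa_{i+1}$ for some $i<\ell$. Take $H=V_1\cup\dots\cup V_i$, and let $D$ consist of the $\lfloor(1-\delta)\alpha M^i\rfloor$ lightest elements of $V_{i+1}$. Then $w(D)\le\alpha M^i\kappa_i\le\alpha w(H)$, and $\operatorname{ratio}(H)=(1+o(1))M^i/\sigma^i$.

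Given $T\supseteq D$, consider its part in $D\cup V_1\cup\dots\cup V_{i-1}$. This part has at least $|D|$ elements, and denominator at most $\sigma^{i-1}+|D|\beta_{i+1}=\sigma^{i-1}+o(1)$. Every other element of $T$ has $b_e\le\beta_i$. Hence
$$\operatorname{ratio}(T)\ge\min\left\{\frac{|D|}{\sigma^{i-1}+o(1)},\frac1{\beta_i}\right\}\ge(1-\delta-o(1))\frac{\alpha M^i}{\sigma^{i-1}}.$$
As $\alpha\sigma=\alpha+1$, this is at least $\nu\operatorname{ratio}(H)$ for large $M$.

Otherwise, $\kappa_1\le(1-\delta)^{\ell-1}\kappa_\ell$. Let $H$ consist of a heaviest element of $V_\ell$, and $D$ of the $\lceil\alpha+1\rceil$ lightest elements of $V_1$. Then $w(D)\le w(H)$ and $\operatorname{ratio}(H)\le1$. Every $T\supseteq D$ has ratio at least $|T|/(1+\beta_1|T|)\ge\alpha+1-o(1)$. □

**Theorem 3** *Fix a rational $\alpha\ge1$ and $1\le\mu<\alpha+1$. Consider a deterministic algorithm that accesses $f$ only by evaluating it on sets and by making one call to an arbitrary $\alpha$-approximation oracle for* MINLIN *on $(U,f)$. If it always approximates* MINRATIONAL *within $\mu$, then for infinitely many $n$ it needs $2^{\Omega(n)}$ evaluations.*

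*Proof* Choose $\nu<\alpha+1$ and a rational $\xi>0$ with $\nu/(1+\xi)>\mu$. Take $V$ from Lemma 3, and an integer $K$ with $K\xi/B(V)\ge\nu|V|$. For $s\ge2$, let $U=V\cup W$, where $W$ consists of $2Ks$ new elements with $a_e=\xi/s$ and $b_e=0$.

A *key* is an $s$-subset of $W$. A set is *large* if it contains more than $Ks$ elements of $W$. Large sets have ratio at least $\nu|V|$. A set that is not large contains at most a fraction $\binom{Ks}{s}/\binom{2Ks}{s}\le2^{-s}$ of the keys.

Suppose that the algorithm makes at most $2^s-2$ evaluations, and count its output as one more. We may assume that it does call the oracle. A key is *exposed* once it is contained in an evaluated set that is not large. By the bound above, some key is never exposed.

Before the call, we declare exactly the large sets feasible. When the algorithm submits $w$, we take $H$ and $D$ from Lemma 3, and a lightest key $X$ among those not yet exposed. We return the lighter of $D\cup X$ and a lightest large set. From then on, we declare a set feasible exactly when it is large or contains $D\cup X$.

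At the end, choose a key $X'$ that was never exposed. Define $f(S)=1$ if and only if $S$ is large, contains $D\cup X$, or contains $H\cup X'$. This increasing function agrees with all our evaluations. The oracle's answer was legitimate, because $w(X)\le w(X')$ and hence $w(D\cup X)\le\alpha w(H\cup X')$.

A feasible output is large or contains $D\cup X$. In both cases its ratio is at least $\nu\operatorname{ratio}(H)$. The optimum is at most $\operatorname{ratio}(H\cup X')\le(1+\xi)\operatorname{ratio}(H)$, so the algorithm misses the factor $\mu$. Since $n=|V|+2Ks$, the theorem follows. □

## 4 Approximating sums of ratios

Fix $k$ and a rational $\varepsilon\in(0,1]$. Adding elements in order of weight until the set is feasible is an $n$-approximation for MINLIN [5, Sect. 3], so we may assume $\alpha\le n$. Put
$$\rho=\alpha+1-1/k,\qquad\eta=\varepsilon/(10\alpha).$$
Since $\eta\le1/10$ and $\rho\le2\alpha$,
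$$\rho(1+2\eta)(1+\eta)^2\le\rho(1+5\eta)\le\rho+\varepsilon.\tag{1}$$

We reduce both problems to making one affine function $C$ small compared with the minimum of $k$ others, $D_1,\dots,D_k$. The plan is to find a good convex combination of at most $k$ scaled oracle answers. We then take one answer in full and complete it using the combination. That answer's own share of the combination is not paid twice, which saves $1/k$.

Combining scaled oracle answers by duality is in the spirit of Carr and Vempala [3]. Enumerating expensive elements before rounding a vertex follows Frieze and Clarke [8]. Guessing values on a geometric grid is standard, and is also used in [15].

### 4.1 The algorithm

Given $C$, call $e$ *heavy* if $c_e>\alpha\eta/k=\varepsilon/(10k)$, and *light* otherwise. Let $N=\lceil2k(n+1)/\eta\rceil$. Let $\Lambda$ be the set of probability vectors in $\mathbb R^k$ whose entries are multiples of $1/N$.

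BALANCE$(C,D_1,\dots,D_k)$

**For each** set $G$ of at most $10k/\varepsilon$ heavy elements, do the following.

1. Obtain $D'_j$ from $D_j$ by lowering to 2 every coefficient that exceeds 2, including the constant term, and setting to 0 the coefficients of heavy elements outside $G$.
2. **For each** $\lambda\in\Lambda$:
   - let $v_e=c_e-\sum_j\lambda_jd'_{je}$ and $L=G\cup\{e:v_e\le0\}$;
   - let $w_e=0$ on $L$ and $w_e=v_e$ elsewhere;
   - let $S_\lambda=L\,\cup$ MINWEIGHT$(w)$;
   - let $z_\lambda$ be the vector equal to $1$ on $L$, to $1/\alpha$ on $S_\lambda\setminus L$, and to $0$ elsewhere.
3. Find an optimal vertex $(p,t)$ of
$$\max\Bigl\{t:\ \sum_\lambda p_\lambda\bigl(D'_j(z_\lambda)-C(z_\lambda)\bigr)\ge t\ \ (1\le j\le k),\ \ \sum_\lambda p_\lambda=1,\ \ p\ge0\Bigr\},\tag{2}$$
and put $\bar z=\sum_\lambda p_\lambda z_\lambda$.
4. **For each** $\lambda$ with $p_\lambda>0$, find a vertex $x$ minimizing $C(x)$ over the polytope of all $x\in[0,1]^U$ with
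$$D'_j(x)\ge D'_j(\bar z)\ \ (1\le j\le k),\qquad x_e=1\ \ (e\in S_\lambda),\qquad x_e=0\ \ (e\notin S_\lambda\text{ heavy}).\tag{3}$$
**Output** the set $\{e:x_e>0\}$.

The polytope (3) is nonempty. It contains the vector $x^\lambda$ that equals 1 on $S_\lambda$, agrees with $\bar z$ on the other light elements, and is 0 elsewhere. Indeed, $G\subseteq S_\lambda$, so heavy elements outside $S_\lambda$ do not contribute to $D'_j$. Every output contains some $S_\lambda$ and is therefore feasible.

We now describe the main algorithm, SUMFRAC. Let $Q$ be the largest of the integers $A_j(U)$ and $B_j(U)$, and let
$$\Gamma=\{0\}\cup\{(1+\eta)^i:0\le i\le\lceil\log_{1+\eta}Q\rceil\}.$$
Enumerate all $\hat a,\hat b\in\Gamma^k$ such that every $\hat b_j$ is positive and $R=\sum_j\hat a_j/\hat b_j>0$. For MINSUM$_k$, run BALANCE on
$$C=\frac1R\sum_j\frac{A_j}{\hat b_j},\qquad D_j=(1+2\eta)\frac{B_j}{\hat b_j}.\tag{4}$$
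For MAXSUM$_k$, put $\pi_j=\hat a_j/(R\hat b_j)$ and run it on
$$C=\sum_j\pi_j\frac{B_j}{\hat b_j},\qquad D_j=(1+2\eta)\frac{A_j}{\hat a_j},\tag{5}$$
where $D_j$ is taken to be the constant 2 if $\hat a_j=0$. Finally, call MINWEIGHT once with the weights $\sum_ja_{je}$. Return the best of all the sets obtained.

### 4.2 Analysis of the running time

**Proposition 2** *For fixed $k$ and $\varepsilon$,* SUMFRAC *runs in polynomial time.*

*Proof* Since $1/\eta\le10n/\varepsilon$, the set $\Gamma$ has polynomially many members, each of polynomial size. There are at most $|\Gamma|^{2k}$ runs of BALANCE. Each considers at most $(n+1)^{10k/\varepsilon}$ sets $G$ and at most $(N+1)^k$ vectors $\lambda$. All weights and linear programs have polynomial size, and optimal vertices can be found in polynomial time. □

### 4.3 Analysis of the approximation ratio

In the next two lemmas, assume that some feasible set $S^*$ satisfies
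$$C(S^*)\le1\qquad\text{and}\qquad D_j(S^*)\ge1+2\eta\quad(1\le j\le k).\tag{6}$$
Then $S^*$ has at most $10k/\varepsilon$ heavy elements. Consider the iteration in which $G$ is the set of these elements. As $1+2\eta\le2$, we still have $D'_j(S^*)\ge1+2\eta$.

**Lemma 4** *In this iteration, at most $k$ entries of $p$ are positive, and $D'_j(\bar z)\ge C(\bar z)+\eta$ for every $j$.*

*Proof* Program (2) has $|\Lambda|+1$ variables, and $k+1$ constraints besides $p\ge0$. So at least $|\Lambda|-k$ entries of $p$ vanish at a vertex.

Fix $\lambda\in\Lambda$. The guarantee of MINWEIGHT gives
$$\sum_ev_e(z_\lambda)_e=v(L)+\frac{w(S_\lambda)}\alpha\le v(L)+w(S^*)=v(L\cup S^*)\le v(S^*).$$
The last step holds because $G\subseteq S^*$ and $v_e\le0$ on $L\setminus G$. Adding the constant terms, we obtain
$$\sum_j\lambda_jD'_j(z_\lambda)-C(z_\lambda)\ge\sum_j\lambda_jD'_j(S^*)-C(S^*)\ge2\eta.$$

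Let $\mu$ be any probability vector in $\mathbb R^k$. Some $\lambda\in\Lambda$ satisfies $|\lambda_j-\mu_j|\le1/N$ for all $j$. Since $0\le D'_j\le2(n+1)$ on $[0,1]^U$,
$$\sum_j\mu_j\bigl(D'_j(z_\lambda)-C(z_\lambda)\bigr)\ge2\eta-\frac{2k(n+1)}N\ge\eta.$$
By the minimax theorem, the value of (2) is at least $\eta$. □

**Lemma 5** *Under* (6), BALANCE *outputs a set $T$ with $\min_jD_j(T)>0$ and $C(T)\le\rho\min_jD_j(T)$.*

*Proof* For every $\lambda$ we have $C(S_\lambda)\le\alpha C(z_\lambda)$, and $z_\lambda$ vanishes outside $S_\lambda$. Hence
$$C(x^\lambda)\le\alpha C(z_\lambda)+\sum_{\lambda'\ne\lambda}p_{\lambda'}C(z_{\lambda'})=C(\bar z)+(\alpha-p_\lambda)C(z_\lambda).\tag{7}$$

Let $M$ be the minimum of $(\alpha-p_\lambda)C(z_\lambda)$ over the support of $p$. We claim that $M\le(\alpha-1/k)C(\bar z)$. This is clear if $M=0$. Otherwise, every $\alpha-p_\lambda$ is positive, and
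$$C(\bar z)\ge M\sum_\lambda\frac{p_\lambda}{\alpha-p_\lambda}\ge\frac M{\alpha-\sum_\lambda p_\lambda^2}\ge\frac M{\alpha-1/k}.$$
The middle step is Jensen's inequality. The last uses $\sum_\lambda p_\lambda^2\ge1/k$, which holds because the support has at most $k$ members.

Take $\lambda$ attaining $M$. By (7), the vertex $x$ found in step 4 has $C(x)\le\rho C(\bar z)$. Only $k$ constraints in (3) are not bounds on single variables, so $x$ has at most $k$ fractional coordinates. They all belong to light elements. For the corresponding output $T$ and every $j$, Lemma 4 now gives
$$C(T)\le\rho C(\bar z)+\alpha\eta\le\rho\bigl(C(\bar z)+\eta\bigr)\le\rho D'_j(\bar z)\le\rho D_j(T).$$
It also gives $D_j(T)\ge\eta>0$. □

**Theorem 4** *Fix $k\ge1$ and $\varepsilon>0$. If* MINLIN *has a polynomial-time $\alpha$-approximation on a class of polynomially computable increasing functions, then on that class* MINSUM$_k$ *has a polynomial-time $(\alpha+1-1/k+\varepsilon)$-approximation, and* MAXSUM$_k$ *has a polynomial-time $1/(\alpha+1-1/k+\varepsilon)$-approximation.*

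*Proof* We use SUMFRAC, which is polynomial by Proposition 2. Let $S^*$ be optimal, with value OPT. If $\mathrm{OPT}=0$, the last call to MINWEIGHT returns an optimal set for either problem. So assume $\mathrm{OPT}>0$.

For minimization, consider the guess that rounds each $A_j(S^*)$ up, and each $B_j(S^*)$ down, to the nearest member of $\Gamma$. Then $0<R\le(1+\eta)^2\mathrm{OPT}$, and the functions (4) satisfy (6). Take $T$ from Lemma 5 and let $\tau=\min_jD_j(T)$. Since $B_j(T)\ge\tau\hat b_j/(1+2\eta)$,
$$\sum_j\frac{A_j(T)}{B_j(T)}\le\frac{(1+2\eta)R\,C(T)}\tau\le\rho(1+2\eta)(1+\eta)^2\,\mathrm{OPT}.$$

For maximization, round each $A_j(S^*)$ down and each $B_j(S^*)$ up. Then $R\ge\mathrm{OPT}/(1+\eta)^2$. The $\pi_j$ sum to 1, and the functions (5) satisfy (6). Define $T$ and $\tau$ as before. Now $A_j(T)\ge\tau\hat a_j/(1+2\eta)$, so Jensen's inequality gives
$$\sum_j\frac{A_j(T)}{B_j(T)}\ge\frac{\tau R}{1+2\eta}\sum_j\pi_j\frac{\hat b_j}{B_j(T)}\ge\frac{\tau R}{(1+2\eta)C(T)}\ge\frac{\mathrm{OPT}}{\rho(1+2\eta)(1+\eta)^2}.$$
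In both cases, (1) completes the proof. □

## 5 Hardness for sums of ratios

We now show that most of the loss in Theorem 4 is unavoidable, even for algorithms that see a full description of $f$. We hide good solutions in a list-decodable code, an idea that Dobzinski and Vondrák [7] used for submodular optimization.

We need the following theorem of Guruswami and Sudan [9]. *Given a set $Z$ of points of $\mathbb F_q^2$, whose first coordinates need not be distinct, and integers $d\ge1$ and $t>\sqrt{d|Z|}$, one can list all polynomials of degree at most $d$ whose graphs contain at least $t$ points of $Z$, in time polynomial in $|Z|$, $d$ and $q$.*

### 5.1 The construction

Fix $k\ge2$ and rationals $\alpha\ge1$ and $\delta\in(0,1/2)$. Given a Boolean formula $\Phi$ in $d\ge1$ variables, put
$$s=\lfloor\alpha d/\delta^2\rfloor+1,\qquad h=\lfloor(1-\delta)\alpha ks\rfloor,\qquad\theta=1-2\delta.$$
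Note that $h\ge\theta\alpha ks$. Choose a prime $q$ with $\alpha ks<q\le2\lceil\alpha ks\rceil$. The ground set $U$ is the union of the disjoint blocks
$$U_j=\{(j-1)s+1,\dots,js\}\times\mathbb F_q\qquad(1\le j\le k).$$

For $x\in\{0,1\}^d$, let $P_x(X)=\sum_ix_iX^{i-1}$ and $H_x=\{(u,P_x(u)):1\le u\le ks\}$. The set $H_x$ has $s$ elements in each block. Define $f_\Phi(S)=1$ if and only if $|S\cap U_j|\ge h$ for some $j$, or $S\supseteq H_x$ for some $x$ that satisfies $\Phi$. This function is increasing.

**Lemma 6** *Given $\Phi$, one can evaluate $f_\Phi$, and approximate* MINLIN *on $(U,f_\Phi)$ within $\alpha$, in polynomial time.*

*Proof* If $Z\subseteq U$ has at most $kh$ elements, then $\sqrt{d|Z|}\le k\sqrt{d\alpha s}<\delta ks$. So we can list all satisfying assignments $x$ with $|H_x\cap Z|\ge\delta ks$.

To evaluate $f_\Phi(S)$, first test whether $S$ has at least $h$ elements in some block. If it does not, then $|S|<kh$, and we inspect the list for $Z=S$.

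Given weights $w$, let $Z_j$ consist of the $h$ lightest elements of $U_j$. Compute the list for $Z=\bigcup_jZ_j$. Return the lightest among the sets $Z_j$ and the listed sets $H_x$.

It remains to compare this answer with a set $H_x$ whose assignment is satisfying but not listed. Such a set has more than $(1-\delta)ks\ge h/\alpha$ elements outside $Z$. Each of them weighs at least $\min_jw(Z_j)/h$. Hence $\min_jw(Z_j)\le\alpha w(H_x)$. □

### 5.2 Analysis of the gap

Put $\gamma=1-1/k$, $\beta=\alpha/\gamma^2$ and $\ell=\lceil\sqrt k\rceil$. For nonzero $y\in\mathbb R^k_{\ge0}$ with coordinate sum $Y$, define
$$F(y)=\sum_j\frac{Y-y_j}{\beta+y_j},\qquad F'(y)=\sum_j\frac{\alpha+y_j}{Y/k+y_j/\ell}.$$
With $y_j=|S\cap U_j|/s$, these are sums of $k$ ratios of affine functions of $S$. Their coefficients are nonnegative, and their denominators are positive on feasible sets. Each $H_x$ corresponds to the all-ones vector $\mathbf 1$.

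**Lemma 7** *If some coordinate of $y$ is at least $\alpha k$, then*
$$F(y)\ge(\alpha+\gamma^2)F(\mathbf 1)\qquad\text{and}\qquad F'(y)\le\frac{(1+\ell/k)(1+1/\ell)}{\alpha+1}F'(\mathbf 1).$$

*Proof* By symmetry, assume $y_1\ge\alpha k$. Let $v=k\gamma^2=k-2+1/k$. Since $F(\mathbf 1)=k(k-1)/(\beta+1)$ and $\alpha+\gamma^2=\gamma^2(\beta+1)$, the first claim reads $F(y)\ge(k-1)v$.

Put $u=y_1/\beta$, so that $u\ge v$, and let $t$ be the average of $y_2/\beta,\dots,y_k/\beta$. For fixed $Y$, the function $x\mapsto(Y-x)/(\beta+x)$ is convex on $x\ge0$. Thus
$$\frac{F(y)}{k-1}-v\ \ge\ \frac t{1+u}+\frac{u+(k-2)t}{1+t}-v\ =\ \frac1{1+t}\left[(u-v)+t\left(\frac{1+t}{1+u}-\frac1k\right)\right].$$
If $1+u\le k(1+t)$, both terms in the bracket are nonnegative. Otherwise, $v\le k-1$ gives $u-v>kt\ge t/k$, and the bracket is again nonnegative.

For the second claim, the first term of $F'(y)$ is at most $(1+1/k)/(1/k+1/\ell)\le\ell$. The other terms sum to at most $k\bigl((k-1)\alpha+Y-y_1\bigr)/Y\le k$. So $F'(y)\le k+\ell$, while $F'(\mathbf 1)=k(\alpha+1)/(1+1/\ell)$. □

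**Theorem 5** *Fix $k\ge2$, a rational $\alpha\ge1$ and $\varepsilon>0$. There is a class of polynomially computable increasing functions on which* MINLIN *has a polynomial-time $\alpha$-approximation, but on which it is NP-hard to approximate* MINSUM$_k$ *within $\alpha+(1-1/k)^2-\varepsilon$, or* MAXSUM$_k$ *within $(1+4/\sqrt k)/(\alpha+1)$.*

*Proof* Take the functions $f_\Phi$, to which Lemma 6 applies. If $\Phi$ is satisfiable, the values $F(\mathbf 1)$ and $F'(\mathbf 1)$ are attained. If it is not, every feasible set has some $y_j\ge\theta\alpha k$, so Lemma 7 applies to $y/\theta$. Comparing term by term, we get
$$F(y)\ge\theta F(y/\theta)\ge\theta(\alpha+\gamma^2)F(\mathbf 1)$$
and
$$F'(y)\le\frac{F'(y/\theta)}\theta\le\frac{1+2/\sqrt k+2/k}{\theta(\alpha+1)}F'(\mathbf 1).$$
Choose $\delta$ so small that $\theta(\alpha+\gamma^2)>\alpha+\gamma^2-\varepsilon$ and $(1+2/\sqrt k+2/k)/\theta<1+4/\sqrt k$. Either approximation would then decide whether $\Phi$ is satisfiable. □

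## 6 Final remarks

Theorems 4 and 5 show that, unless P = NP, $\alpha+1$ and $1/(\alpha+1)$ are exactly the best factors that hold for every fixed number of ratios. For an individual $k\ge2$ we have not found the exact threshold. For minimizing two ratios it lies between $\alpha+1/4$ and $\alpha+1/2$.

Theorem 5 concerns a class built for the purpose, so particular covering problems may admit better factors. The algorithm of Sect. 4 is polynomial only for fixed $k$ and $\varepsilon$, and we do not know whether its dependence on $1/\varepsilon$ can be made polynomial.

For one ratio, the optimal number of calls remains open when $1<\alpha<(1+\sqrt5)/2$. Theorem 3 also leaves open what a randomized algorithm can achieve with a single call.

## References

1. Bar-Yehuda, R., Even, S.: A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms **2**, 198–203 (1981)
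2. Borrero, J.S., Gillen, C., Prokopyev, O.A.: Fractional 0–1 programming: applications and algorithms. J. Glob. Optim. **69**, 255–282 (2017)
3. Carr, R., Vempala, S.: Randomized metarounding. Random Struct. Algorithms **20**, 343–352 (2002)
4. Chakaravarthy, V.T., Modani, N., Natarajan, S.R., Roy, S., Sabharwal, Y.: Density functions subject to a co-matroid constraint. arXiv:1207.5215 (2012)
5. Correa, J.R., Fernandes, C.G., Wakabayashi, Y.: Approximating a class of combinatorial problems with rational objective function. Math. Program. **124**, 255–269 (2010)
6. Dadush, D., Koh, Z.K., Natura, B., Végh, L.A.: An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634 (2020)
7. Dobzinski, S., Vondrák, J.: From query complexity to computational complexity. In: Proceedings of the 44th ACM Symposium on Theory of Computing (2012)
8. Frieze, A.M., Clarke, M.R.B.: Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. Eur. J. Oper. Res. **15**, 100–109 (1984)
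9. Guruswami, V., Sudan, M.: Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory **45**, 1757–1767 (1999)
10. Hansen, P., Poggi de Aragão, M.V., Ribeiro, C.C.: Hyperbolic 0–1 programming and query optimization in information retrieval. Math. Program. **52**, 255–263 (1991)
11. Hashizume, S., Fukushima, M., Katoh, N., Ibaraki, T.: Approximation algorithms for combinatorial fractional programming problems. Math. Program. **37**, 255–267 (1987)
12. Jain, K.: A factor 2 approximation algorithm for the generalized Steiner network problem. Combinatorica **21**, 39–60 (2001)
13. Khuller, S., Vishkin, U.: Biconnectivity approximations and graph carvings. J. ACM **41**, 214–235 (1994)
14. Megiddo, N.: Combinatorial optimization with rational objective functions. Math. Oper. Res. **4**, 414–424 (1979)
15. Mittal, S., Schulz, A.S.: A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. Oper. Res. **61**, 386–397 (2013)
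16. Radzik, T.: Newton's method for fractional combinatorial optimization. In: Proceedings of the 33rd Annual Symposium on Foundations of Computer Science, pp. 659–669 (1992)
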